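\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{assum}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newcommand{\SO}{\mathrm{SO}(3)}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ddt}{\tfrac{d^2}{dt^2}}
\newcommand{\eps}{\varepsilon}

\title{Rigid body observers with an unknown IMU mounting: global exponential state estimation for smooth motions without excitation, and the exact condition for robust calibration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Shanbhag and Chang estimate the state of a rigid body and the biases of its inertial measurement unit (IMU) from pose measurements, globally and exponentially.
Their theorems need the orientation and position of the IMU on the body, and the gravity vector, to be known.
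We allow all three to be unknown and give two observers.
The variable gain observer needs no excitation: if the angular velocity, its first two derivatives, the acceleration and the jerk are bounded by unknown constants, its pose and velocity estimates converge globally at a prescribed exponential rate.
Given a bound on the lever arm and gravity, small noise of level $\eps$ leaves errors of order $\eps^{6/7}$ in position and $\eps^{4/7}$ in velocity.
Both exponents are optimal when pose noise is measured in root mean square.
The constant gain observer recovers the state, biases, mounting and gravity globally and exponentially if the IMU signals are bounded and the motion is persistently nondegenerate.
For motions with the above bounds, no estimator can recover these parameters uniformly in the starting time, with error linear in the noise, under a weaker condition.
For known gravity, the degenerate motions form exactly two explicit families.
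\end{abstract}

\section{Introduction}
Aerial and hand-held platforms commonly combine an IMU with a camera or LiDAR that reports the pose $(R,p)$.
The two devices sit at different points of the body and have different axes.
If $Q$ is the orientation of the IMU and $\ell$ its position (the lever arm) in the frame of the pose sensor, the IMU reads
\begin{align*}
    \Omega_m = Q^T\Omega + b_\Omega, \qquad a_m = Q^T\big(a + \dot\Omega\times\ell + \Omega\times(\Omega\times\ell)\big) + b_a .
\end{align*}
Here $\Omega$ is the angular velocity, $a = R^T(\ddot p-g)$, and $b_\Omega,b_a$ are constant biases.
The gravity vector $g$ is also uncertain unless the reference frame of the pose sensor has been levelled.

For known $(Q,\ell,g)$, global results are available.
The authors in \cite{WT} obtain global exponential stability with a hybrid observer.
The authors in \cite{SC}, using the ambient space approach of \cite{Chang}, obtain it with continuous estimates when $\Omega$ is bounded.
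They give a constant gain observer that needs the value of the bound and a Riccati observer that does not.

For an unknown mounting, the analyses that we know rely on excitation.
The authors in \cite{MR,KS} use Kalman filters and prove local observability for sufficiently rich motions.
The authors in \cite{SMS} design a nonlinear observer for the pose, the biases and $Q$, under conditions on the motion.
The authors in \cite{YGEH,YGZH} list degenerate motions of the linearised system, and the authors in \cite{SRO} add a case and note that such lists are found case by case.
The algebraic observers in \cite{Yi} apply to general state-affine systems, but need the whole state, including any parameters, to be observable on some interval.

We extend the theorems of \cite{SC} to unknown $(Q,\ell,g)$.
Theorem \ref{th_const} gives a constant gain observer for the state and all parameters.
It is globally exponentially stable when the IMU signals are bounded and the motion is persistently nondegenerate.
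Theorem \ref{th_var} gives a variable gain observer whose pose and velocity estimates converge globally and exponentially \emph{without any excitation}, even when the parameters cannot be identified.
This part needs bounds on some derivatives of the motion, which the observer does not use.
Under the same bounds, Theorem \ref{th_lim} shows that the noise exponents for position and velocity are optimal and that persistent nondegeneracy is necessary for uniform, robust calibration.
In the setting of \cite{SC}, Theorem \ref{th_const} needs only that $\Omega$ is bounded, and any positive constant gains work, at the cost of additional filter states.

The filter structure and the two update laws follow classical adaptive observers \cite{Kreis,Zhang}.
Treating an initial state as a parameter is taken from \cite{GPEBO}, and writing the conjugation relation for $Q$ linearly is familiar from hand-eye calibration \cite{AHE}.
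Our contribution is the analysis: the estimates without excitation, the classification of degenerate motions, and the proof that letting $Q$ range over $\R^{3\times3}$ in our filter demands no more excitation than the nonlinear problem itself.

\section{Preliminaries}
Estimates carry a bar.
We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tuple, $\|\cdot\|_I$ for the $L^2$ norm on an interval $I$, and $u_\times$ for the matrix of $w\mapsto u\times w$.
The letter $M$ denotes a constant that may change from line to line.

The body obeys
\begin{align}\label{sys}
    \dot R = R\Omega_\times,\qquad \dot p = v,\qquad \dot v = g+Ra ,
\end{align}
with $R\in\SO$.
We call the curve $(R,p)$ on $[0,\infty)$ the \emph{motion}, and the constant $\gamma=(Q,\ell,g,b_\Omega,b_a)\in\SO\times\R^{12}$ the \emph{calibration}.
The measurements are $R$, $p$ and
\begin{align}\label{imu}
    \Omega_m = Q^T\Omega+b_\Omega,\qquad a_m=Q^Tf+b_a,\qquad\text{where } f=R^T\big(\ddt(p+R\ell)-g\big).
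\end{align}
The model of \cite{SC} has $Q=I_3$, $\ell=0$ and $g$ known.

\begin{assum}\label{as1}
    The signals $\Omega$ and $f$ are bounded.
\end{assum}
\begin{assum}\label{as2}
    For some $N$, the signals $\Omega$, $\dot\Omega$ and $\ddot p$ are bounded by $N$ and are $N$-Lipschitz.
\end{assum}
Assumption \ref{as2} implies Assumption \ref{as1} for every calibration.
Neither requires $p$ or $v$ to be bounded.

We say that the noise has \emph{level} $\eps\in[0,1]$ if the additive errors in $R$ and $p$ have $L^2$ norm at most $\eps$ on every unit interval, and those in $\Omega_m$ and $a_m$ are at most $\eps$ at every time.
All results cover both unknown and known gravity.
In the second case, the estimate $\bar g$ is fixed at $g$ and the vector $h$ below is zero throughout.

A \emph{triple} $(R,\Omega,f)$ consists of bounded measurable $\Omega,f$ and a solution of $\dot R=R\Omega_\times$ in $\SO$.
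For triples, derivatives are taken in the sense of distributions and identities hold almost everywhere.

\begin{defn}\label{def_deg}
    A matrix $X$ is \emph{admissible} if $X=0$, or if $\Omega$ takes its values in an affine line with unit direction $u$ and $X=x_1u_\times+x_2u_\times^2$ with $x_1,x_2\in\R$.
    A triple is \emph{degenerate} on an interval if on that interval
    \begin{align}\label{deg}
        \ddt(Rd)=h+R(Xf+c)
    \end{align}
    for an admissible $X$ and constant $d,h,c\in\R^3$ with $(X,d,h)\neq0$.
\end{defn}

Under Assumption \ref{as1}, every sequence $s_n\to\infty$ has a subsequence along which $R(s_n+\cdot)$ converges locally uniformly and $(\Omega,f)(s_n+\cdot)$ converges weak-$*$ in $L^\infty(0,\infty)$.
The limit is again a triple.
We call $\gamma$ \emph{persistent} for the motion, or the motion persistently nondegenerate, if no such limit is degenerate on $(0,\infty)$.
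This use of limits follows the method of limiting equations \cite{Art}.

\begin{lemma}\label{lem_class}
    Let $g$ be known. A triple is degenerate if and only if at least one of the following holds.
    \begin{itemize}
        \item[(D1)] For some unit vector $n$, the point $R(t)n$ moves along a great circle with constant, possibly zero, speed.
        \item[(D2)] In some right-handed orthonormal body basis, $\Omega=(\rho,0,\sigma(t))$ with constant $\rho\ne0$, and
        \begin{align*}
            \mu(f_1+if_2)=y_1\sigma+y_2(\dot\sigma+i\sigma^2)+c_0
        \end{align*}
        for constants $\mu\in\mathbb C\setminus\{0\}$, $c_0\in\mathbb C$ and $y_1,y_2\in\R$.
    \end{itemize}
\end{lemma}
\begin{proof}
    With $h=0$, equation \eqref{deg} says that $\Omega\times d$ is Lipschitz and
    \begin{align}\label{deg_body}
        \tfrac{d}{dt}(\Omega\times d)+\Omega\times(\Omega\times d)=Xf+c .
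    \end{align}

    Suppose $X=0$.
    Then $d\ne0$, and we may take $d=e_3$.
    Put $w=\Omega_1+i\Omega_2$.
    Equation \eqref{deg_body} says that $|w|^2$ and $c_1:=-i\dot w+\Omega_3w$ are constant.
    If $c_1=0$, then $\ddt(Re_3)=-|w|^2Re_3$, which is (D1).
    If $c_1\neq0$, then $w\neq0$ and $\operatorname{Im}(c_1w^*)=-\frac12\frac{d}{dt}|w|^2=0$, where $w^*$ is the complex conjugate.
    Thus $w$ is continuous, has constant modulus and lies in $\R c_1$, so it is constant.
    Then $\Omega_3=c_1/w$ is constant too, and (D1) holds with $n$ along $\Omega$.
    Conversely, (D1) gives \eqref{deg} with $X=0$, $d=n$ and $c$ a multiple of $n$.

    Suppose $X\neq0$.
    Choose the basis so that $u=e_3$ and $\Omega=(\rho,0,\sigma)$.
    If $\rho=0$ or $\sigma$ is constant, the rotation axis is fixed and (D1) holds.
    Otherwise, the third component of \eqref{deg_body} reads $\rho\sigma d_1-\rho^2d_3=\text{const}$, which forces $d_1=0$.
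    On the plane $e_3^\perp\cong\mathbb C$, the matrix $X$ acts as multiplication by $\mu=-x_2+ix_1$.
    The first two components of \eqref{deg_body} therefore read
    \begin{align*}
        \rho d_3\sigma-d_2(\dot\sigma+i\sigma^2)=\mu(f_1+if_2)+\text{const},
    \end{align*}
    which is (D2).
    Conversely, (D2) gives \eqref{deg_body} with $d=(0,-y_2,y_1/\rho)$.
\end{proof}

\section{Proposed observers}
Both observers use the same filter.
We embed the calibration in $\R^{30}$ as
\begin{align*}
    \theta=(Q,\ell,g,B,\beta,\alpha),\qquad B=Q(b_\Omega)_\times,\quad\beta=Qb_\Omega,\quad\alpha=Qb_a .
\end{align*}
For $k>0$ and an arbitrary constant $\bar\theta=(\bar Q,\bar\ell,\bar g,\bar B,\bar\beta,\bar\alpha)\in\R^{30}$, consider
\begin{align}\label{filt}
    \begin{aligned}
        \dot z_1&=R(\bar Q\Omega_m-\bar\beta)_\times+kr_1, & r_1&=R-z_1,\\
        \dot z_2&=R(\bar Q(\Omega_m)_\times-\bar B)+kr_2, & r_2&=R\bar Q-z_2,\\
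        \dot z_3&=z_4+2kr_3, & r_3&=p+R\bar\ell-z_3,\\
        \dot z_4&=\bar g+R(\bar Qa_m-\bar\alpha)+k^2r_3 .
    \end{aligned}
\end{align}
We call $r=(r_1,r_2,r_3)$ the residual.
For $\bar\theta=\theta$, the function $z^*=(R,\,RQ,\,p+R\ell,\,v+R(\Omega\times\ell))$ solves \eqref{filt} with $r=0$.
Accordingly, a pair $(z,\bar\theta)$ yields the estimates
\begin{align}\label{out}
    \bar R=z_1,\quad \bar\Omega=\bar Q\Omega_m-\bar\beta,\quad \bar p=z_3-\bar R\bar\ell,\quad \bar v=z_4-\bar R(\bar\Omega\times\bar\ell),\quad \bar b_\Omega=\bar Q^T\bar\beta,\quad\bar b_a=\bar Q^T\bar\alpha .
\end{align}
Define $E=|(\bar\theta-\theta,\,z-z^*)|$.
Under Assumption \ref{as1}, each estimate in \eqref{out} has error at most $M(E+\eps)(1+E)^2$.

System \eqref{filt} has the form
\begin{align*}
    \dot z=Az+G_0(t)+G(t)\bar\theta,\qquad r=D_0(t)+D(t)\bar\theta-Cz,
\end{align*}
where $z\in\R^{24}$ and $G_0,G,D_0,D$ are measured.
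The matrices $A$ and $C$ are constant, $-k$ is the only eigenvalue of $A$, and $(C,A)$ is observable.
From a starting time $t_0$, the observers integrate
\begin{align}\label{bank}
    \dot z^0=Az^0+G_0,\qquad \dot Z=AZ+G,\qquad Z(t_0)=0,
\end{align}
with $z^0(t_0)$ arbitrary.
Then $z(t,\bar\theta)=z^0+Z\bar\theta$ solves \eqref{filt} for all $\bar\theta$ at once.
Its residual is $r(t,\bar\theta)=r^0+\Phi\bar\theta$, with $r^0=D_0-Cz^0$ and $\Phi=D-CZ$.
Without noise, $Z$ and $\Phi$ are bounded under Assumption \ref{as1}.

In the proofs, a superscript $\eps$ marks quantities computed from noisy data.
Under Assumption \ref{as1}, noise changes $G_0$ and $G$ by at most $M\eps$ in $L^2$ on each unit interval, and likewise $D_0$ and $D$.
Since $A$ is Hurwitz, the noisy and noise-free solutions of \eqref{filt} with the same $\bar\theta$ and the same initial state satisfy
\begin{align}\label{pert}
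    |z^\eps(t)-z(t)|+\|r^\eps-r\|_{[t,t+1]}\le M\eps(1+|\bar\theta|),\qquad |Z^\eps(t)-Z(t)|+\|\Phi^\eps-\Phi\|_{[t,t+1]}\le M\eps .
\end{align}

Write $\delta=\bar\theta-\theta=(\delta_Q,d,h,\delta_B,\delta_\beta,\delta_\alpha)$.
Differentiating along \eqref{sys} and \eqref{filt}, the residual of every noise-free solution satisfies
\begin{align}\label{res}
    \begin{aligned}
        \dot r_1+kr_1&=F_1:=-R(\delta_Q\Omega_m-\delta_\beta)_\times,\\
        \dot r_2+kr_2&=F_2:=R\big(\Omega_\times\delta_Q-\delta_Q(\Omega_m)_\times+\delta_B\big),\\
        \ddot r_3+2k\dot r_3+k^2r_3&=F_3:=\ddt(Rd)-h-R(\delta_Qa_m-\delta_\alpha).
    \end{aligned}
\end{align}
By linearity, $\Phi\delta=r(\cdot,\bar\theta)-r(\cdot,\theta)$ also solves \eqref{res}.

\begin{lemma}\label{lem_ker}
    Given a triple and a calibration, set $\Omega_m=Q^T\Omega+b_\Omega$ and $a_m=Q^Tf+b_a$.
    There is $\delta\ne0$ with $F_1=F_2=F_3=0$ on an interval if and only if the triple is degenerate there.
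\end{lemma}
\begin{proof}
    Put $X=\delta_QQ^T$. Then
    \begin{align*}
        \delta_Q\Omega_m=X\Omega+\delta_Qb_\Omega,\qquad \delta_Q(\Omega_m)_\times=X\Omega_\times Q+\delta_Q(b_\Omega)_\times,\qquad\delta_Qa_m=Xf+\delta_Qb_a .
    \end{align*}
    Hence $F_1=F_2=0$ for some $\delta_\beta,\delta_B$ if and only if
    \begin{align}\label{comm}
        X\Omega\quad\text{and}\quad\Omega_\times X-X\Omega_\times\quad\text{are constant}.
    \end{align}
    Moreover, $F_3=0$ is \eqref{deg} with $c=\delta_Qb_a-\delta_\alpha$.
    A solution with $(X,d,h)=0$ has $\delta=0$.
    Every admissible $X$ satisfies \eqref{comm}, so degeneracy gives a nonzero solution.

    Conversely, let $\delta\neq0$ be a solution.
    If $\Omega$ is constant, the triple is degenerate: take $X=0$, $h=c=0$ and any $d\ne0$ with $\Omega\times d=0$.
    Otherwise, let $u$ be a unit vector along the difference of two essential values of $\Omega$.
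    By \eqref{comm}, $Xu=0$ and $X$ commutes with $u_\times$.
    So $X$ preserves $u^\perp$ and commutes with the quarter turn of that plane, which gives $X=x_1u_\times+x_2u_\times^2$.
    If $X\neq0$, its kernel is $\R u$, and the constancy of $X\Omega$ confines $\Omega$ to a line with direction $u$.
    Thus $X$ is admissible.
\end{proof}

\begin{lemma}\label{lem_obs}
    (a) There is $m_0>0$, depending only on $k$ and on bounds for $\Omega,\Omega_m,a_m$, such that every solution of \eqref{res} on a unit interval $I$ satisfies
    \begin{align*}
        m_0|\delta|\le\|r\|_I+|(\delta_Q,d,h)| .
    \end{align*}
    If $\delta_Q=0$, only the bound for $\Omega$ is needed.

    (b) Under Assumption \ref{as1}, if $\gamma$ is persistent, there are $T,m>0$ such that $m|\delta|\le\|r\|_I$ for every solution of \eqref{res} on an interval $I$ of length $T$.
    Under Assumption \ref{as2}, one pair $(T,m)$ serves any given compact set of persistent calibrations.
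\end{lemma}
\begin{proof}
    (a) Otherwise there is a sequence of triples and solutions, shifted to $[0,1]$, with $|\delta_n|=1$ and with the right side tending to zero.
    Along a subsequence, $R_n\to R$ uniformly and $\delta_n\to\delta$, where $|\delta|=1$ and $(\delta_Q,d,h)=0$.
    The left sides of \eqref{res} tend to zero as distributions.
    Hence $R(\delta_\beta)_\times$, $R\delta_B$ and $R\delta_\alpha$ vanish, so $\delta=0$, a contradiction.

    (b) Otherwise there are times $t_n$, unit vectors $\delta_n$ and solutions with $\|r_n\|_{[t_n,t_n+2n]}\le1/n$.
    Shift time by $s_n=t_n+n$, and pass to a subsequence along which $\delta_n\to\delta$ and the shifted triples converge.
    The left sides of \eqref{res} tend to zero as distributions on $(0,\infty)$.
    The right sides converge to those of the limit triple, since each product has at most one factor that converges only weakly.
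    By Lemma \ref{lem_ker} the limit is degenerate, a contradiction.
    For a compact set, use the same argument with calibrations $\gamma_n\to\gamma$.
    Under Assumption \ref{as2}, their signals $f,\Omega_m,a_m$ converge uniformly on $[0,\infty)$ to those of $\gamma$.
\end{proof}

The next lemma shows that a small residual gives accurate state estimates even if $\bar\theta$ is far from $\theta$.

\begin{lemma}\label{lem_int}
    Let Assumption \ref{as2} hold and let $|\theta|,|\bar\theta|\le K$.
    If a noise-free solution of \eqref{filt} has $\|r\|_{[t-1,t]}\le\eta\le K$, then at time $t$
    \begin{align}\label{holder}
        |\bar R-R|+|\bar p-p|\le M\eta^{6/7},\qquad|\bar\Omega-\Omega|+|\bar v-v|\le M\eta^{4/7},
    \end{align}
    where $M$ depends only on $k,N,K$.
\end{lemma}
\begin{proof}
    By Assumption \ref{as2}, $F_1$ is bounded in $W^{2,\infty}$ and $F_3$ in $W^{1,\infty}$.
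    On $[t-1,t]$, split each of $r_1,r_3$ into the solution of its equation in \eqref{res} with zero initial data and a homogeneous solution.
    The first part is bounded in $W^{3,\infty}$.
    The second is then bounded in $L^2$ and lies in a fixed finite-dimensional space, so it is bounded in $W^{3,\infty}$ as well.

    Let $y\in W^{3,\infty}$, $0<\tau\le1$ and $j\in\{0,1\}$.
    Taylor's formula at $t$ and the equivalence of norms on quadratic polynomials give the Gagliardo--Nirenberg type bound
    \begin{align*}
        \tau^j|y^{(j)}(t)|\le M\big(\tau^{-1/2}\|y\|_{[t-\tau,t]}+\tau^3\operatorname{ess\,sup}|y'''|\big).
    \end{align*}
    The choice $\tau=(\eta/K)^{2/7}$, or $\tau\to0$ if $\eta=0$, yields $|r_1|+|r_3|\le M\eta^{6/7}$ and $|\dot r_1|+|\dot r_3|\le M\eta^{4/7}$ at time $t$.
    The claim now follows from the identities
    \begin{align*}
        R-\bar R&=r_1, & (\Omega-\bar\Omega)_\times&=R^T(\dot r_1+kr_1),\\
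        p-\bar p&=r_3-r_1\bar\ell, & v-\bar v&=\dot r_3+2kr_3-R(\Omega\times\bar\ell)+\bar R(\bar\Omega\times\bar\ell).\qedhere
    \end{align*}
\end{proof}

\subsection{Constant Gain Observer}
The first observer consists of \eqref{bank}, the update law
\begin{align}\label{grad}
    \dot{\bar\theta}=-\kappa\,\Phi^T(r^0+\Phi\bar\theta),
\end{align}
and the estimates \eqref{out} evaluated at $z=z^0+Z\bar\theta(t)$.

\begin{theorem}\label{th_const}
    Let $k,\kappa>0$, and let $t_0$, $z^0(t_0)$ and $\bar\theta(t_0)$ be arbitrary.
    \begin{itemize}
        \item[(a)] Under Assumption \ref{as1}, if $\gamma$ is persistent, there are $M,\nu,\eps_0>0$, independent of $t_0$ and of the initial values, such that for noise of level $\eps\le\eps_0$
        \begin{align}\label{ges}
            E(t)\le Me^{-\nu(t-t_0)}E(t_0)+M\eps,\qquad t\ge t_0 .
        \end{align}
        Under Assumption \ref{as2}, the constants are uniform on compact sets of persistent calibrations.
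        \item[(b)] Under Assumption \ref{as2} and without noise, the errors of $\bar R,\bar p,\bar\Omega,\bar v$ tend to zero, whether or not $\gamma$ is persistent.
        \item[(c)] Let $(Q,\ell,g)$ be known, so that only $\bar B,\bar\beta,\bar\alpha$ are updated. If $\Omega$ is bounded and there is no noise, then \eqref{ges} holds with $\eps=0$.
    \end{itemize}
\end{theorem}
\begin{proof}
    (a) By Lemma \ref{lem_obs}(b) and \eqref{pert}, for small $\eps_0$ there is $\varphi$ such that on every $I=[t,t+T]$ with $t\ge t_0$
    \begin{align*}
        \|\Phi^\eps\|_I^2\le\varphi,\qquad\|\Phi^\eps\delta\|_I\ge\tfrac m2|\delta|\quad\text{for all constant }\delta .
    \end{align*}
    We apply the standard argument for gradient laws \cite{And} to $\dot x=-\kappa(\Phi^\eps)^T\Phi^\eps x$.
    Put $S=\|\Phi^\eps x\|_I$.
    On $I$ we have $|x(s)-x(t)|\le\kappa\sqrt\varphi\,S$, and hence $\frac m2|x(t)|\le(1+\kappa\varphi)S$.
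    Therefore
    \begin{align*}
        |x(t+T)|^2=|x(t)|^2-2\kappa S^2\le\Big(1-\frac{\kappa m^2}{2(1+\kappa\varphi)^2}\Big)|x(t)|^2 .
    \end{align*}
    Since $|x|$ is nonincreasing, this system is uniformly exponentially stable.

    The error $\delta(t)=\bar\theta(t)-\theta$ solves the same system with the forcing term $-\kappa(\Phi^\eps)^Tr^\eps(t,\theta)$.
    Both $z(\cdot,\theta)$ and $z^*$ solve \eqref{filt} for $\theta$, so \eqref{pert} gives
    \begin{align*}
        |z^\eps(t,\theta)-z^*(t)|+\|r^\eps(\cdot,\theta)\|_{[t,t+1]}\le Me^{-k(t-t_0)/2}E(t_0)+M\eps .
    \end{align*}
    By the Cauchy--Schwarz inequality, the $L^1$ norm of the forcing term on $[t,t+1]$ obeys a bound of the same form.
    Variation of constants gives \eqref{ges} for $|\delta|$.
    The remaining part of $E$ is $z^\eps(t,\theta)-z^*+Z^\eps\delta$, and $Z^\eps$ is bounded.
    The constants depend only on the gains, on $T,m$ and on bounds for $|\theta|,\Omega_m,a_m$, which gives the uniformity.

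    (b) Along \eqref{grad},
    \begin{align*}
        \tfrac{d}{dt}|\delta|^2=-\kappa|r(t,\bar\theta(t))|^2-\kappa|\Phi\delta|^2+\kappa|r(t,\theta)|^2 ,
    \end{align*}
    and the last term decays exponentially.
    So $\bar\theta$ is bounded, and $r(t,\bar\theta(t))$ and $\dot{\bar\theta}$ are square integrable.
    Since $r(s,\bar\theta(t))=r(s,\bar\theta(s))+\Phi(s)(\bar\theta(t)-\bar\theta(s))$, we get $\|r(\cdot,\bar\theta(t))\|_{[t-1,t]}\to0$.
    Apply Lemma \ref{lem_int} with the parameter fixed at $\bar\theta(t)$.

    (c) The remaining columns of $G$ and $D$ involve only $R$, so $Z$ and $\Phi$ are bounded.
    Lemma \ref{lem_obs}(a) gives $\|\Phi\delta\|_{[t,t+1]}\ge m_0|\delta|$, and the proof of (a) applies with $T=1$.
\end{proof}

Part (b) provides neither a rate nor a noise bound.
The second observer provides both.

\subsection{Variable Gain Observer}
We also estimate a correction $\zeta\in\R^{24}$ to the initial state of the filter.
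For $\xi=(\bar\theta,\zeta)$, the function $z(t,\xi)=z(t,\bar\theta)+e^{A(t-t_0)}\zeta$ solves \eqref{filt}.
Its residual is $r(t,\xi)=r^0+\Psi\xi$, where $\Psi=\begin{bmatrix}\Phi&-Ce^{A(t-t_0)}\end{bmatrix}$.
The value $\xi^*=(\theta,\,z^*(t_0)-z^0(t_0))$ gives $z^*$.

Choose a rate $\lambda>0$, any initial guess $\xi_0$, and $L\in(0,\infty]$ with $|(Q,\ell,g)|\le L$.
The choice $L=\infty$ needs no prior knowledge.
Let $\bar\xi(t)$ minimise
\begin{align}\label{cost}
    J_t(\xi)=e^{-4\lambda(t-t_0)}|\xi-\xi_0|^2+\int_{t_0}^te^{-2\lambda(t-s)}|r(s,\xi)|^2ds\qquad\text{subject to }|(\bar Q,\bar\ell,\bar g)|\le L ,
\end{align}
and evaluate \eqref{out} and $E$ at $z(t,\bar\xi(t))$.

This observer is finite-dimensional.
Up to a term independent of $\xi$, the integral equals $\xi^TH\xi+2Y^T\xi$, where
\begin{align*}
    \dot H=-2\lambda H+\Psi^T\Psi,\qquad\dot Y=-2\lambda Y+\Psi^Tr^0,\qquad H(t_0)=0,\quad Y(t_0)=0 .
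\end{align*}
The cost is a strictly convex quadratic with continuous coefficients, minimised over a fixed closed convex set.
Hence $\bar\xi$ is unique and continuous in time.
For $L=\infty$ it is found by one linear solve.

\begin{theorem}\label{th_var}
    Let $k,\lambda>0$, and let $t_0$, $z^0(t_0)$ and $\xi_0$ be arbitrary.
    Put $E_0=|\xi^*-\xi_0|$ and $\eta=E_0e^{-2\lambda(t-t_0)}+\eps$.
    \begin{itemize}
        \item[(a)] Let Assumption \ref{as2} hold, and let $\eps=0$ or $L<\infty$.
        Then \eqref{holder} holds for all $t\ge t_0+1$ and $\eps\le\eps_0$, with no excitation condition.
        The constants $M,\eps_0>0$ depend only on $k,\lambda,N$, on upper bounds for $|\theta|$ and $E_0$, and, if $\eps>0$, on $L$.
        In particular, without noise the errors of $\bar R,\bar p,\bar\Omega,\bar v$ are $O(e^{-\lambda(t-t_0)})$.
        \item[(b)] Under Assumption \ref{as1} and without noise, if $(R,\Omega,f)$ is not degenerate on $(t_0,\infty)$, then $E(t)\le Me^{-\lambda(t-t_0)}E_0$ for $t\ge t_0$. Here $M$ may depend on the motion and on $t_0$.
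        \item[(c)] Under Assumption \ref{as1}, if $\gamma$ is persistent, there are $M,T,\eps_0>0$, independent of $t_0$ and of the initial values, such that $E(t)\le M\eta$ for $t\ge t_0+T$ and $\eps\le\eps_0$.
    \end{itemize}
\end{theorem}
\begin{proof}
    Fix $t$, regard $\bar\xi=\bar\xi(t)$ as a constant, and write $\bar\xi-\xi^*=(\delta,\tilde\zeta)$.
    The point $\xi^*$ is feasible and its noise-free residual vanishes.
    By \eqref{pert},
    \begin{align}\label{cmp}
        J_t(\bar\xi)\le J_t(\xi^*)\le e^{-4\lambda(t-t_0)}E_0^2+M\eps^2\le M\eta^2 .
    \end{align}
    Let $T>0$ be fixed and $t\ge t_0+T$.
    The weight in \eqref{cost} is at least $e^{-2\lambda T}$ on $[t-T,t]$.
    Using \eqref{pert} again, the noise-free residual of $\bar\xi$, which solves \eqref{res}, satisfies
    \begin{align}\label{win}
        \|r(\cdot,\bar\xi)\|_{[t-T,t]}\le M(\eta+\eps|\delta|).
    \end{align}

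    (a) We first bound $\delta$.
    If $\eps=0$, then \eqref{cmp} gives $|\bar\xi-\xi_0|\le E_0$, so $|\bar\xi-\xi^*|\le2E_0$.
    If $L<\infty$, then Lemma \ref{lem_obs}(a) and \eqref{win} with $T=1$ give
    \begin{align*}
        m_0|\delta|\le M(\eta+\eps|\delta|)+2L ,
    \end{align*}
    which bounds $|\delta|$ once $M\eps_0\le m_0/2$.
    In both cases $\bar\theta$ is bounded and $\|r(\cdot,\bar\xi)\|_{[t-1,t]}\le M\eta$, where $\eta\le E_0+1$.
    Lemma \ref{lem_int} gives \eqref{holder} for the estimates formed from $\bar\xi$ and noise-free data.
    By \eqref{pert} and \eqref{out}, the actual estimates differ from these by at most $M\eps\le M\eta$, which is absorbed in \eqref{holder}.

    (b) The vectors $\delta$ with $F_1=F_2=F_3=0$ on $(t_0,t_0+T)$ form a subspace that shrinks as $T$ grows.
    By Lemma \ref{lem_ker}, these subspaces have intersection $\{0\}$, so the subspace is $\{0\}$ for some finite $T$.
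    If $\Psi(s)(\delta,\tilde\zeta)=0$ on this interval, then $\delta=0$ by \eqref{res}, and $\tilde\zeta=0$ by observability of $(C,A)$.
    So there is $m>0$ such that, for $t\ge t_0+T$,
    \begin{align*}
        m^2|\bar\xi-\xi^*|^2\le\|\Psi(\bar\xi-\xi^*)\|_{[t_0,t_0+T]}^2\le e^{2\lambda(t-t_0)}J_t(\bar\xi)\le e^{-2\lambda(t-t_0)}E_0^2 .
    \end{align*}
    For earlier $t$, use $|\bar\xi-\xi^*|\le2E_0$.
    The claim follows from
    \begin{align}\label{zerr}
        z(t,\bar\xi)-z^*(t)=Z(t)\delta+e^{A(t-t_0)}\tilde\zeta .
    \end{align}

    (c) Take $T,m$ from Lemma \ref{lem_obs}(b).
    By \eqref{win}, $m|\delta|\le M(\eta+\eps|\delta|)$, so $|\delta|\le M\eta$ for small $\eps_0$.
    The function $Ce^{A(s-t_0)}\tilde\zeta=\Phi(s)\delta-r(s,\bar\xi)$ then has $L^2$ norm at most $M\eta$ on $[t-T,t]$.
    Observability of $(C,A)$ gives $|e^{A(t-t_0)}\tilde\zeta|\le M\eta$.
    Equations \eqref{zerr} and \eqref{pert} complete the proof.
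\end{proof}

If $N$ is known, velocity can also be obtained from the pose alone with an exact differentiator \cite{Lev}.
Without $N$, the IMU is indispensable for part (a).
Indeed, for a unit vector $e$, the signal $\eps\sin(\omega t)e$ is both a noise-free position and a noisy reading of a body at rest.
An estimator that uses only the pose and converges in the first case has a velocity error of size $\eps\omega$ in the second, and $\omega$ is arbitrary.

\subsection{Limits for Arbitrary Observers}
Fix a motion.
An \emph{estimator} is any rule that computes $\bar\gamma(t)$ from the measurements on $[t_0,t]$.
It may depend on $t_0$ and $t$, and may even know the motion exactly.
We call it \emph{robust} on a set $\mathcal K$ of calibrations if there are $M,\eps_0>0$ and a function $\chi$ tending to zero at infinity such that
\begin{align}\label{rob}
    |\bar\gamma(t)-\gamma|\le\chi(t-t_0)+M\eps
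\end{align}
for all $\gamma\in\mathcal K$, all $t\ge t_0\ge0$ and all noise of level $\eps\le\eps_0$.

\begin{theorem}\label{th_lim}
    (a) For every $N>0$ there is $m>0$ with the following property.
    For all small $\eps>0$ and all $t_1\ge1$, there are two motions satisfying Assumption \ref{as2}, with calibrations that differ only in $Q$, that give identical measurements under noise of level $\eps$.
    At time $t_1$, their positions differ by at least $m\eps^{6/7}$ and their velocities by at least $m\eps^{4/7}$.
    Hence no observer improves the position or velocity exponent of Theorem \ref{th_var}(a).

    (b) Let the motion satisfy Assumption \ref{as2}.
    If $\gamma$ is not persistent, then $\gamma$ lies in a compact set on which no estimator is robust.
    Consequently, an estimator that is robust on all compact sets exists if and only if every calibration is persistent.
    In that case the constant gain observer, started with an error bounded independently of $t_0$, is such an estimator.
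\end{theorem}
\begin{proof}
    (a) Let $\phi$ be smooth and supported in $[-1,1]$, with $\phi(0)\phi'(0)\ne0$ and $|\phi''|,|\phi'''|\le N$.
    Put $\psi(t)=\tau^3\phi((t-t_1)/\tau)$, where $\tau\le1$ is defined by $\|\psi\|_\R=\tau^{7/2}\|\phi\|_\R=\eps$.
    Let $e$ be a unit vector orthogonal to $g$, and take $R\equiv I_3$ and $\ell=b_\Omega=b_a=0$.
    In the first case let $p=\psi e$ and $Q=I_3$.
    In the second let $p=-\psi e$, and let $Q$ be a half turn with $Qg=g$ and $Qe=-e$.
    Both motions satisfy Assumption \ref{as2}, and both give $\Omega_m=0$ and $a_m=\ddot\psi e-g$.
    With position noise $\mp\psi e$, both report the position zero.
    At $t_1$ the positions differ by $2\tau^3|\phi(0)|$ and the velocities by $2\tau^2|\phi'(0)|$.

    (b) Let $s_n\to\infty$ give a degenerate limit, with constants $X,d,h,c$.
    If $X\ne0$, let $\omega_0+\R u$ be the line in Definition \ref{def_deg}.
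    If $X=0$, let $\omega_0=0$ and let $u$ be any unit vector.
    Define
    \begin{align*}
        \Delta=R^T\big(\ddt(Rd)-h\big)-Xf-c .
    \end{align*}
    By Assumption \ref{as2} and the Arzel\`a--Ascoli theorem, the shifts of $\Omega,\dot\Omega,f$ converge locally uniformly along a subsequence.
    Thus $\Delta(s_n+\cdot)\to0$ locally uniformly.
    If $X\neq0$, so does the distance from $\Omega(s_n+\cdot)$ to the line.

    For $q\in\R$ and a rotation $U$ about $u$, consider the calibration
    \begin{align*}
        \gamma'=\big(UQ,\ \ell+qd,\ g+qh,\ b_\Omega-Q^T(U^T-I_3)\omega_0,\ b_a-qQ^TU^Tc\big).
    \end{align*}
    On the same motion it has $f'=f+q(Xf+c+\Delta)$, so by \eqref{imu}
    \begin{align}\label{twin}
        \Omega_m'-\Omega_m=Q^T(U^T-I_3)(\Omega-\omega_0),\qquad a_m'-a_m=Q^TU^T\big((I_3+qX-U)f+q\Delta\big).
    \end{align}
    We choose $q$ and $U$ in one of three ways.
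    \begin{itemize}
        \item[(i)] If $X=0$, take $q=1$ and $U=I_3$.
        \item[(ii)] If $x_2\ne0$, take $q=2x_2/(x_1^2+x_2^2)$ and $U=I_3+qX$.
        Since $(qx_1)^2+(1-qx_2)^2=1$, Rodrigues' formula shows that $U$ is a rotation about $u$, and $U\ne I_3$.
        \item[(iii)] If $x_2=0$ and $x_1\ne0$, take $U=\exp(qX)$ with $|q|\le1$.
    \end{itemize}
    Let $\mathcal K$ consist of $\gamma$ and the resulting calibrations $\gamma'$.
    This set is compact.
    Suppose that an estimator is robust on it.

    Fix $\tau>0$.
    By \eqref{twin}, the noise-free measurements for $\gamma'$ on $[s_n,s_n+\tau]$ are also measurements for $\gamma$, with noise of level $|I_3+qX-U|\sup|f|+o(1)$ as $n\to\infty$.
    This level is below $\eps_0$ for large $n$, provided that $q$ is small in case (iii).
    Apply \eqref{rob} to both interpretations with $t_0=s_n$ and $t=s_n+\tau$.
    Letting $n\to\infty$ and then $\tau\to\infty$ gives
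    \begin{align*}
        |\gamma'-\gamma|\le M|I_3+qX-U|\sup|f| .
    \end{align*}
    In cases (i) and (ii), the right side is zero although $\gamma'\ne\gamma$.
    In case (iii), the right side is $O(q^2)$, while $|\gamma'-\gamma|\ge|U-I_3|\ge|x_1q|$ for small $q$.
    Each case is a contradiction.

    If every calibration is persistent, Theorem \ref{th_const}(a) and the bound after \eqref{out} give \eqref{rob} on each compact set.
    One suitable start is $\bar\theta(t_0)=0$ and $z^0(t_0)=(R,0,p,v)(t_0)$.
\end{proof}

If the motion itself is degenerate on $(t_0,\infty)$, the differences \eqref{twin} vanish identically in cases (i) and (ii).
Two calibrations then give exactly the same data, so the hypothesis of Theorem \ref{th_var}(b) cannot be dropped.

\section{Examples}
We check the condition analytically on two motions, and report no simulations or experiments.
Gravity is known, and $\ddot p$ is any bounded Lipschitz function.
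In both examples $\Omega$ is periodic, so each of its limits is a time shift of $\Omega$.
It does not lie on a line, so only (D1) can occur.
Recall that (D1) requires $|\Omega\times n|$ to be constant, and that for $n=\pm e_3$ it is equivalent to $-i\dot w+\Omega_3w=0$, where $w=\Omega_1+i\Omega_2$.

The simulation in \cite{SC} uses $\Omega=(-\sin10t,\cos10t,0.6\sin5t)$.
The component of $|\Omega\times n|^2$ at frequency $20$ has amplitude $(n_1^2+n_2^2)/2$, so (D1) would force $n=\pm e_3$.
But $-i\dot w+\Omega_3w=(10+\Omega_3)w\ne0$.
Every calibration is therefore persistent, and both observers recover the state, the biases and an arbitrary mounting on this motion.

Next let $\Omega=(\cos t,\sin t,\omega)$ with constant $\omega$.
Again (D1) forces $n=\pm e_3$, and now $-i\dot w+\Omega_3w=(1+\omega)w$.
The motion is degenerate exactly when $\omega=-1$.
In that case the lever arm cannot be identified, although the values of $\Omega$ span $\R^3$.
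So rotation about several axes does not suffice for calibration.
The pose and velocity estimates still converge exponentially by Theorem \ref{th_var}(a).

For $\omega\ne-1$ and constant $f$, this motion shows why the filter contains $z_2$.
The calibration is persistent, yet every $X=ne_3^T$ makes $X\Omega$ and $Xf$ constant.
The equations $F_1=F_3=0$ alone thus have nonzero solutions, and only $F_2=0$ excludes them.

\section{Conclusion}
For motions satisfying Assumption \ref{as2}, global exponential estimation of pose and velocity needs neither a known IMU mounting, nor known gravity, nor excitation.
With a bound on the lever arm and gravity, the variable gain observer also attains the optimal noise exponents for position and velocity.
For the same motions, the biases, mounting and gravity can be recovered uniformly and robustly exactly under persistent nondegeneracy, and constant gains then suffice.
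Both observers carry more states than those of \cite{SC}, and problem \eqref{cost} becomes ill-conditioned over time on unexcited motions.
We have not treated an unknown metric scale or time offset, and an explicit list of the degenerate motions for unknown gravity remains to be found.

\end{document}
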